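\documentclass[a4paper]{article}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\evec}{\mathbf{e}}
\newcommand{\avec}{\mathbf{a}}
\newcommand{\pvec}{\mathbf{p}}
\newcommand{\qvec}{\mathbf{q}}
\newcommand{\xvec}{\mathbf{x}}
\newcommand{\yvec}{\mathbf{y}}
\newcommand{\zvec}{\mathbf{z}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\stp}{stop}

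\title{Maximizing the loss of walks in directed and undirected networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of choosing $k$ nodes or edges whose removal destroys the largest total weight of the walks counted by Katz centrality. The greedy algorithm achieves a fraction $1-1/e$ of the optimum. Assuming the Unique Games Conjecture, we prove that every larger constant is NP-hard to achieve on directed networks, when the damping parameter is part of the input. Under the same assumption, $1-1/e$ is also optimal for intercepting a single Markov chain and for influence maximization in the linear threshold model. For node removal from undirected networks, with walks of length zero included in the loss, we give a deterministic polynomial-time algorithm with ratio $3/4$ for every admissible damping parameter.
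\end{abstract}

\section{Motivation}
Katz centrality \cite{Katz} scores a node by a damped count of the walks that leave it. Removing nodes or edges destroys some of these walks. Arrigo, Bertaccini and Filippo \cite{ABF} described this loss through $\cF$-avoiding first-passage walks, and used it to update the scores and to bound the change in total communicability, with attacks and network design among the intended applications. Their formulas evaluate a given removal. Here we ask how well one can \emph{find} the most damaging one.

For nodes, this is the \emph{key group problem} of network economics \cite{BCZ06,BCZ10}. A close variant is the maximization of GED-Walk group centrality \cite{GED}. Both are NP-hard. The loss is a weighted coverage function, so the greedy algorithm reaches $1-1/e$ of the optimum \cite{NWF}. We know of no better published ratio and of no matching lower bound.

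For general coverage functions the constant $1-1/e$ is optimal \cite{Feige}, but that proof does not apply to walks. Two walks through the same node can exchange their continuations, so a node cannot cover unrelated elements and keep them apart. The same feature is present in two other problems for which the greedy algorithm is the standard method. For the interception of Markovian evaders \cite{GHP}, the constant is known to be optimal with many evaders, while for one evader only NP-hardness is proved in \cite{JG}. For influence maximization in the linear threshold model \cite{KKT}, the strongest lower bound we know is APX-hardness \cite{ST}.

Our main result closes these gaps for directed networks, assuming the Unique Games Conjecture. Our second result shows that symmetry changes the answer: the key group problem on undirected networks admits a $3/4$-approximation. The closest precedent we know for such a difference is the theorem of Khanna and Lucier \cite{KL}, who improve on $1-1/e$ by a small constant for independent cascades on undirected graphs.

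Several of our tools are borrowed. Cyclic counters indexed by labels appear in hardness proofs for feedback vertex sets \cite{Svensson,GL}, and decoding labels from influences follows \cite{KKMO}. Testing a Markov generator against the reciprocal of a function goes back to Donsker and Varadhan \cite{DV}. Our rounding is a form of the pipage method of Ageev and Sviridenko \cite{AS}, applied to a determinantal extension of the loss related to \cite{AG,DKM}. The new steps are the survival bound in Proposition~\ref{prop:stage}, the chain for which it holds, and Propositions~\ref{prop:gap} and~\ref{prop:round}.

\subsection{Background and notation}
A \emph{network} $G=(V,E)$ has $n$ nodes and no weights, loops or repeated edges. It may be directed or undirected, and it need not be connected. Let $A$ be its adjacency matrix and let $\alpha>0$ be rational with $\alpha\rho(A)<1$. A walk of length $p\ge0$ has \emph{weight} $\alpha^p$. We write
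\[
K=(I-\alpha A)^{-1},\qquad \xvec=K\bone,\qquad \Theta=\bone^T\xvec .
\]
Thus $\xvec$ holds the Katz centralities, $\Theta$ is the total weight of all walks, and $TC=\Theta/n$ is the total network communicability.

\begin{definition}
The \emph{loss of walks} $\Lambda(\cS)$ of a set $\cS$ of nodes or edges is the total weight of the walks that visit at least one element of $\cS$.
\end{definition}

In \cite{ABF} a removed node remains as an isolated node and keeps its walk of length zero. With that convention, for $\cE\subset E$ and $\cN\subset V$,
\begin{equation}\label{eq:conv}
n(TC-TC^{\cE})=\Lambda(\cE),\qquad n(TC-TC^{\cN})=\Lambda(\cN)-|\cN| .
\end{equation}

\subsubsection{Unique games}
A \emph{unique game} with $R$ labels is a regular loopless multigraph on a vertex set $U$, in which each oriented edge $e=(y,y')$ carries a permutation $\pi_e$ of $\{1,\dots,R\}$ and the reverse edge carries its inverse. A labelling $\sigma$ \emph{satisfies} $e$ if $\sigma(y')=\pi_e(\sigma(y))$. The \emph{value} of the game is the largest fraction of edges that one labelling satisfies.

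The \emph{Unique Games Conjecture} (UGC) of Khot \cite{Khot} asserts that for every $\gamma>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\gamma$ from value at most $\gamma$. The restriction to regular graphs is the customary one; see \cite{KR,Svensson}.

\subsection{Problem setting and outline}
Given $G$, $\alpha$ and $k\geq1$, let $\Lambda^*$ be the largest loss of a set of at most $k$ nodes. In the edge version, it is the largest loss of a set of at most $k$ edges.

\begin{theorem}\label{thm:directed}
Assume the UGC and let $0<\eps<1/10$. Given a directed network, $\alpha$ and $k$, it is NP-hard to distinguish
\[
\Lambda^*\ge(1-\eps)\,\Theta\qquad\text{from}\qquad \Lambda^*\le(1-1/e+\eps)\,\Theta ,
\]
both for nodes and for edges. Every constant ratio larger than $1-1/e$ is NP-hard to achieve, for $\Lambda(\cS)$ as well as for $TC-TC^{\cS}$.
\end{theorem}

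\begin{corollary}\label{cor:LT}
Assume the UGC. Every constant ratio larger than $1-1/e$ is NP-hard to achieve for the following problems:
\begin{enumerate}
\item[(i)] choosing $k$ states that maximize the probability of being visited by one absorbing Markov chain with a given initial distribution;
\item[(ii)] choosing $k$ seeds of maximum expected influence in the linear threshold model on a directed network, even if each node weighs its in-neighbours equally.
\end{enumerate}
\end{corollary}

\begin{theorem}\label{thm:undirected}
There is a deterministic polynomial-time algorithm that, given an undirected network, $\alpha$ and $k$, finds a set $\cN$ of at most $k$ nodes with $\Lambda(\cN)\ge\frac34\Lambda^*$.
\end{theorem}

\begin{remark}
The hard instances in Theorem~\ref{thm:directed} have $\alpha\rho(A)$ close to one. We make no claim for a fixed value such as $\alpha\rho(A)=0.85$. Theorem~\ref{thm:undirected} holds for every admissible $\alpha$, but it concerns $\Lambda$. By \eqref{eq:conv}, for $n(TC-TC^{\cN})$ it gives three quarters of the optimum minus $k/4$.
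\end{remark}

Section~\ref{sec:gates} turns a unique game into a Markov chain, and Section~\ref{sec:bounds} proves that the chain is hard to intercept when the game has small value. Section~\ref{sec:directed} realizes the chain as a network and proves Theorem~\ref{thm:directed} and Corollary~\ref{cor:LT}. Section~\ref{sec:undirected}, which can be read independently, proves Theorem~\ref{thm:undirected}.

\section{Counting walks through a set of gates}\label{sec:gates}
We want a walk that a good labelling can intercept almost exactly once. The walk must then remember when it is due to be intercepted, so we let it carry one cyclic counter per label.

\subsection{The gate chain}
Fix a unique game and integers $r\ge2$ and $J\ge1$. Let $\Omega=U\times\Z_r^R$. For $\omega=(y,\avec)$, write $\omega\pm\evec_i=(y,\avec\pm\evec_i)$. Expectations $\Ex$, inner products and norms of functions on $\Omega$ refer to the uniform distribution. For an oriented edge $e$, define $e\cdot\avec$ by $(e\cdot\avec)_{\pi_e(i)}=a_i$. Put
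\[
(Wh)(y,\avec)=\Ex_{e=(y,y')}\,h(y',e\cdot\avec),
\]
where $e$ is a uniform edge leaving $y$. The matrix $W$ is symmetric and stochastic.

\begin{definition}
The \emph{gate chain} has \emph{states} $(\ell,\omega)$, \emph{gates} $(\ell,\omega,i)$ and one \emph{exit}, where $1\le\ell\le r$, $\omega\in\Omega$ and $1\le i\le R$. We call $\ell$ the \emph{stage}. The chain starts at $(1,\omega)$ with $\omega$ uniform. At $(\ell,\omega)$ it chooses uniformly among the following $R+J+1$ moves:
\begin{itemize}
\item for $i=1,\dots,R$, pass through the gate $(\ell,\omega,i)$ to $(\ell,\omega+\evec_i)$;
\item for $j=1,\dots,J$, jump to $(\ell,\omega')$, with $\omega'$ drawn from row $\omega$ of $W^{2^j}$;
\item go to $(\ell+1,\omega)$, or to the exit if $\ell=r$.
\end{itemize}
\end{definition}

A \emph{blocking} $f$ is a family of functions $f_{\ell,i}:\Omega\to[0,1]$. At each passage through $(\ell,\omega,i)$, the walk is stopped with probability $f_{\ell,i}(\omega)$. Let $\stp(f)$ be the probability that it is stopped before the exit. The \emph{cost} of $f$ is $\sum_\ell\eta_\ell$, where $\eta_\ell=\sum_i\Ex f_{\ell,i}$.

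Write $(D_ih)(\omega)=h(\omega+\evec_i)-h(\omega)$, and set
\begin{gather*}
L_0=-\sum_{i=1}^RD_i,\qquad L=L_0+\sum_{j=1}^J\bigl(I-W^{2^j}\bigr),\\
(F_\ell h)(\omega)=\sum_{i=1}^Rf_{\ell,i}(\omega)\,h(\omega+\evec_i).
\end{gather*}
Let $u_\ell(\omega)$ be the probability of reaching the exit from $(\ell,\omega)$. Conditioning on the first move gives
\begin{equation}\label{eq:rec}
u_\ell+Lu_\ell+F_\ell u_\ell=u_{\ell+1},\qquad u_{r+1}=1,\qquad \stp(f)=1-\Ex u_1 .
\end{equation}

\subsection{Games of large value}
\begin{proposition}\label{prop:yes}
If the game has value at least $1-\gamma$, there is a $\{0,1\}$-valued blocking of cost one with
\[
\stp(f)\ge1-\sqrt{2/r}-\gamma r2^{J+1}.
\]
\end{proposition}
\begin{proof}
Let $\sigma$ be an optimal labelling. Block the gate $(\ell,(y,\avec),i)$ when $i=\sigma(y)$ and $a_i=0$. Then $\eta_\ell=1/r$ for every $\ell$.

Run the chain without stopping it. Each of the first $R+J$ moves occurs once per stage on average, so the jumps traverse fewer than $r2^{J+1}$ edges of the game in expectation. Given the sequence of moves, each traversed edge is uniform. Hence all of them are satisfied with probability at least $1-\gamma r2^{J+1}$. In that event the counter $a_{\sigma(y)}$ of the current vertex $y$ is preserved by jumps, and it increases by one exactly when the move $i=\sigma(y)$ is chosen.

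Let $N$ count these moves. At each step this move is as likely as the end of the stage. So $N$ is a sum of $r$ independent geometric variables of mean $1$ and variance $2$. The initial value $c$ of the counter is uniform and independent of $N$. One of $c,\dots,c+N-1$ is therefore zero modulo $r$ with probability $\Ex\min\{1,N/r\}\ge1-\sqrt{2/r}$. When both events occur, the walk meets a blocked gate.
\end{proof}

\section{Bounds on the loss of walks}\label{sec:bounds}
We now show that, for a game of small value, no blocking does appreciably better than a Poisson number of hits with the same mean. We treat one stage and drop the index $\ell$.

\begin{proposition}\label{prop:stage}
For every $r\ge2$ and $0<\delta<1$ there are $J$ and $\gamma_0>0$, independent of $R$, such that the following holds for every game of value at most $\gamma_0$. If $u,g,f_1,\dots,f_R:\Omega\to[0,1]$ satisfy $u+Lu+Fu=g$ and $\eta:=\sum_i\Ex f_i\le1$, then
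\[
\Ex\log(\delta+u)\ \ge\ \Ex\log(\delta+g)-\eta-\delta .
\]
\end{proposition}

If $F$ were multiplication by $\sum_if_i$, such a bound would follow on dividing the equation by $u$. The difficulty is that $u(\omega+\evec_i)$ may be much larger than $u(\omega)$ at a blocked gate. We will divide instead by a smoothed function $v\ge u$, which changes little across gates when the game has small value.

\subsection{Spectral estimates}
Define the energy $\cD(h)=\langle Lh,h\rangle$. Then
\[
\cD(h)=\tfrac12\sum_i\|D_ih\|^2+\sum_j\cD_j(h),\qquad
\cD_j(h)=\langle(I-W^{2^j})h,h\rangle .
\]
Each term is half the mean square difference of $h$ across a move. Composing $h$ with a $c$-Lipschitz function therefore multiplies each term by at most $c^2$.

Let $\theta=e^{2\pi\mathrm{i}/r}$. The character $\avec\mapsto\theta^{\xi\cdot\avec}$ of $\Z_r^R$ has \emph{degree} $|\xi|=\#\{i:\xi_i\ne0\}$, and $L_0$ multiplies it by $\sum_i(1-\theta^{\xi_i})$. Both quantities are invariant under permutations of the coordinates. Hence $W$, $L_0$ and the projections onto the degrees are commuting normal operators, and they have a common orthonormal eigenbasis.

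For $c\not\equiv0\pmod r$ we have $|1-\theta^c|\le r\re(1-\theta^c)$ and $\re(1-\theta^c)\ge r^{-2}$. So the eigenvalue $z$ of $L$ on a basis vector of degree $d$ satisfies
\begin{equation}\label{eq:sector}
|z|\le r\re z,\qquad \re z\ge d/r^2 .
\end{equation}
The first bound also holds for the eigenvalues of $L_0$. Let $P_t=e^{-tL}$, which is a stochastic matrix.

\begin{lemma}\label{lem:spec}
For all real $h,h'$, all $t>0$ and all $t_1>t_2>\dots>0$:
\begin{enumerate}
\item[(i)] $|\langle Lh,h'\rangle|\le r\sqrt{\cD(h)\cD(h')}$;
\item[(ii)] $\|h-P_th\|^2\le2rt\,\cD(h)$, \ $\cD(P_th)\le\cD(h)$ \ and \ $\cD(h-P_th)\le4\cD(h)$;
\item[(iii)] $\sum_m\cD(P_{t_{m+1}}h-P_{t_m}h)\le r^2\cD(h)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the eigenbasis, $\cD(h)$ is the sum of the squared moduli of the coefficients of $h$, weighted by $\re z$. Part (i) follows from \eqref{eq:sector} and Cauchy--Schwarz. For (ii), use $|e^{-tz}|\le1$ and $|1-e^{-tz}|\le\min\{2,t|z|\}$. For (iii), note that
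\[
\sum_m|e^{-t_{m+1}z}-e^{-t_mz}|\le\int_0^\infty|z|e^{-t\re z}\,dt\le r .\qedhere
\]
\end{proof}

\subsection{Smoothed functions}
In the next two lemmas, $u:\Omega\to[0,1]$ satisfies $\cD(u)\le1$, and $v=\delta+P_tu$. The first lemma says that the energy of $1/v$ sits at bounded frequencies. It is the reason for using jumps of all the lengths $2^j$.

\begin{lemma}\label{lem:low}
For all $t,\eps>0$ there is a constant $C=C(r,\delta,t,\eps)$, independent of $J$, $u$ and the game, such that for every $h$,
\[
|\langle Lh,1/v\rangle|\le C\|h\|+\eps\sqrt{\cD(h)} .
\]
\end{lemma}
\begin{proof}
We begin with $L_0$. Put $d_i(\omega)=v(\omega-\evec_i)-v(\omega)$. From
\[
\frac1v-\frac1{v+d_i}=\frac{d_i}{v^2}-\frac{d_i^2}{v^2(v+d_i)}
\]
we get $|L_0^T(1/v)|\le\delta^{-2}|L_0^Tv|+\delta^{-3}\sum_id_i^2$. By \eqref{eq:sector},
\[
\|L_0^Tv\|\le\sup_{s\ge0}rse^{-ts}\le r/t .
\]

To bound $\sum_id_i^2$, write $P_tu=e^{-tL_0}\tilde u$ with $0\le\tilde u\le1$. Thus $P_tu(\omega)=\Ex\,\tilde u(\omega+\mathbf N)$, where the entries $N_i$ of $\mathbf N$ are independent Poisson variables of mean $t$, reduced modulo $r$. Let $\nu>0$ be their common mass function and put $\phi(c)=\nu(c+1)/\nu(c)-1$. Then
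\[
d_i(\omega)=\Ex\bigl[\tilde u(\omega+\mathbf N)\,\phi(N_i)\bigr].
\]
The variables $\phi(N_i)$ are independent with mean zero. Bessel's inequality gives $\sum_id_i^2\le\Ex\phi(N_1)^2$, a number depending only on $r$ and $t$. Hence $\|L_0^T(1/v)\|$ is bounded in terms of $r,\delta,t$.

We turn to the jumps. Fix an integer $s\ge1$. The terms of $L$ with $j>J-2s$ contribute at most $2s\|h\|/\delta$. By Cauchy--Schwarz, the others contribute at most
\[
\delta^{-2}\sqrt{\cD(h)}\Bigl(\sum_{j\le J-2s}\cD_j(v)\Bigr)^{1/2}.
\]
Assume $J>2s$, since otherwise this sum is empty. Consider a basis vector with eigenvalues $\lambda$ for $W$ and $z$ for $L$, and let $\beta=\sum_{j\le J-2s}(1-\lambda^{2^j})$. In the last sum, the squared coefficient of $u$ on this vector is multiplied by $\beta e^{-2t\re z}$.

If $\lambda^{2^{J-s}}\ge1/2$, then $1-\lambda^{2^j}\le2^{j-J+s}$ for $j\le J-2s$, so $\beta\le2^{1-s}$. Otherwise the terms with $j\ge J-s$ show that $\re z\ge\beta+s/2$, and then $\beta e^{-2t\re z}\le e^{-ts}/t$. As $\|u\|\le1$, the sum is at most $\max\{2^{1-s},e^{-ts}/t\}$. It suffices to choose $s$ so that this is at most $\eps^2\delta^4$.
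\end{proof}

The second lemma is the only place where the value of the game enters. We use the following form of hypercontractivity \cite[Theorem~10.21]{OD}: a real function $p$ on $\Z_r^R$ of degree at most $d$ satisfies
\begin{equation}\label{eq:hyper}
\Ex p^4\le(9r)^d(\Ex p^2)^2 .
\end{equation}

\begin{lemma}\label{lem:cont}
For all $t,\eps>0$ there are $J_0$ and $\gamma_0>0$, depending only on $r,t,\eps$, with the following property. If $J\ge J_0$ and the game has value $\gamma\le\gamma_0$, then
\[
\sum_i\Ex\bigl[f_i\,|D_iv|\bigr]\le\eps
\]
for all $f_i:\Omega\to[0,1]$ with $\sum_i\Ex f_i\le1$.
\end{lemma}
\begin{proof}
Let $p$ be the part of $P_tu$ of degree at most $d$. By \eqref{eq:sector}, $\cD(P_tu-p)\le e^{-2td/r^2}$. The inequalities of Cauchy--Schwarz and H\"older give
\begin{equation}\label{eq:split}
\sum_i\Ex\bigl[f_i|D_iv|\bigr]\le\sqrt2\,e^{-td/r^2}+\Bigl(\sum_i\Ex(D_ip)^4\Bigr)^{1/4}.
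\end{equation}
Fix $d$ so that the first term is at most $\eps/2$.

For $h:\Omega\to[0,1]$ and $y\in U$, let $\hat h(y,\xi)$ be the Fourier coefficients of $h(y,\cdot)$, and define the influences
\[
I_i[h](y)=\sum_{\xi:\ \xi_i\ne0,\ |\xi|\le d}|\hat h(y,\xi)|^2 .
\]
They satisfy $\sum_iI_i[h](y)\le d$. Applying \eqref{eq:hyper} for each $y$, we obtain
\[
\sum_i\Ex(D_ip)^4\le16(9r)^d\;\Ex_y\sum_iI_i[P_tu](y)^2 .
\]

The matrix $\exp\bigl(-t\sum_j(I-W^{2^j})\bigr)$ is a power series in $W$ whose coefficients are nonnegative and sum to one. Its constant term is $e^{-tJ}$. Hence $P_tu=e^{-tJ}h_0+Wh$, where $h_0$ and $h$ take values in $[0,1]$. It follows that
\[
\sum_iI_i[P_tu]^2\le8d^2e^{-4tJ}+8\sum_iI_i[Wh]^2 .
\]

Label the vertices independently, giving $y$ the label $i$ with probability at least $(I_i[Wh](y)+I_i[h](y))/(2d)$. This is possible because these numbers sum to at most one. By convexity, $I_i[Wh](y)\le\Ex_{e=(y,y')}I_{\pi_e(i)}[h](y')$. The expected fraction of satisfied edges is at most $\gamma$, so
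\[
\gamma\ \ge\ \frac1{4d^2}\,\Ex_{e=(y,y')}\sum_iI_i[Wh](y)\,I_{\pi_e(i)}[h](y')
\ \ge\ \frac1{4d^2}\,\Ex_y\sum_iI_i[Wh](y)^2 .
\]
Altogether, $\sum_i\Ex(D_ip)^4\le128\,d^2(9r)^d(e^{-4tJ}+4\gamma)$. For large $J$ and small $\gamma$, the second term of \eqref{eq:split} is thus at most $\eps/2$.
\end{proof}

\subsection{Games of small value}
\begin{proof}[Proof of Proposition~\ref{prop:stage}]
We first fix the parameters. Let $\eps=\delta^2/7$ and $m_0=\lceil r^4/(\eps^2\delta^4)\rceil$. Choose $0<t_1\le\delta$ with $\sqrt{2rt_1}\le\eps$. For $m=1,\dots,m_0$, choose $0<t_{m+1}<t_m$ with
\[
C(r,\delta,t_m,\eps)\sqrt{2rt_{m+1}}\le\eps ,
\]
where $C$ is the constant of Lemma~\ref{lem:low}. None of these choices involves $J$. Now take $J$ and $\gamma_0$ so that Lemma~\ref{lem:cont} applies to each of $t_1,\dots,t_{m_0}$.

Multiplying the equation by $u$ and using $Fu\ge0$ gives $\cD(u)\le\langle g,u\rangle\le1$. By Lemma~\ref{lem:spec}(iii) there is an $m\le m_0$ for which $t=t_m$ and $t'=t_{m+1}$ satisfy
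\[
\cD(P_{t'}u-P_tu)\le r^2/m_0 .
\]
Put $v=\delta+P_tu$. Since $Lu=g-u-Fu\le1$, we have pointwise
\[
u-P_tu=\int_0^tP_sLu\,ds\le t\le\delta ,
\]
that is, $u\le v$. Lemma~\ref{lem:cont} now gives
\begin{equation}\label{eq:Fterm}
\langle Fu,1/v\rangle\le\sum_i\Ex\Bigl[f_i(\omega)\frac{v(\omega+\evec_i)}{v(\omega)}\Bigr]\le\eta+\frac\eps\delta .
\end{equation}

Next, write
\[
\langle Lu,1/v\rangle=\langle Lv,1/v\rangle+\langle L(P_{t'}u-P_tu),1/v\rangle+\langle L(u-P_{t'}u),1/v\rangle .
\]
The first term is a sum of expressions $1-\Ex[v(\omega')/v(\omega)]$ in which $\omega$ and $\omega'$ are both uniform. Each is at most zero by the inequality of arithmetic and geometric means. Since $\cD(1/v)\le\delta^{-4}$, Lemma~\ref{lem:spec}(i) bounds the second term by $r^2\delta^{-2}/\sqrt{m_0}\le\eps$. Lemmas~\ref{lem:low} and~\ref{lem:spec}(ii) bound the third by $3\eps$. Together with \eqref{eq:Fterm} and the equation for $u$, this yields
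\[
\Ex\,\frac{g-u}v\le\eta+4\eps+\frac\eps\delta .
\]

Finally, two applications of $\log c\le c-1$ give
\[
\log\frac{\delta+g}{\delta+u}=\log\frac{\delta+g}v+\log\frac v{\delta+u}
\le\frac{g-u}v+\frac2\delta\,|u-P_tu| .
\]
We have $\Ex|u-P_tu|\le\sqrt{2rt}\le\eps$. So the expectation of the left-hand side is at most $\eta+7\eps/\delta=\eta+\delta$.
\end{proof}

\begin{corollary}\label{cor:no}
With $J$ and $\gamma_0$ as in Proposition~\ref{prop:stage}, if the game has value at most $\gamma_0$, then every blocking of cost at most one satisfies $\stp(f)\le1+\delta-e^{-1-r\delta}$.
\end{corollary}
\begin{proof}
Apply the proposition to the $r$ equations in \eqref{eq:rec} and add the results. This gives $\Ex\log(\delta+u_1)\ge-1-r\delta$. By Jensen's inequality, $\delta+\Ex u_1\ge e^{-1-r\delta}$.
\end{proof}

\section{Removing nodes or edges from a directed network}\label{sec:directed}
It remains to realize the gate chain by an unweighted network in which only the gates are worth removing.

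\begin{proof}[Proof of Theorem~\ref{thm:directed}]
Fix a small rational $\eps>0$. Choose, in this order, $r$ large, $\delta$ small, $J$ and $\gamma_0$ from Proposition~\ref{prop:stage}, $\gamma\le\gamma_0$ small, and $R$ from the UGC. By Proposition~\ref{prop:yes} and Corollary~\ref{cor:no}, we can arrange that it is NP-hard to distinguish the following cases:
\begin{itemize}
\item[(Y)] some $\{0,1\}$-valued blocking of cost one has $\stp(f)\ge1-\eps$;
\item[(N)] every blocking of cost at most one has $\stp(f)\le1-1/e+\eps$.
\end{itemize}
The numbers $r,J,R$ are constants. From any starting point, the expected number of visits that the chain makes to states, gates and the exit is at most $T=2r(R+J+1)+2$. We build the network in three steps.

\emph{Copies.} Let
\[
N_1=\lceil2T^2/\eps\rceil,\qquad k=N_1|\Omega|,\qquad N_2=\lceil kT/\eps\rceil .
\]
Replace every gate by $N_1$ copies, and every state and the exit by $N_2$ copies. The chain enters an independent uniform copy at each visit. Its transition probabilities $p_{ab}$ have a common denominator $Q\ge N_2$ that is polynomial in the size of the game.

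\emph{Edges.} Put $\alpha=1/Q$. Replace each transition $a\to b$ by $Q^2p_{ab}$ directed paths of length two, each with its own midpoint. Then split each gate copy $a$ into an edge $a'\to a''$, which we call a \emph{gate edge}. The incoming paths enter $a'$. The outgoing paths leave $a''$, and their number is multiplied by $Q$. The routes that realize a transition $a\to b$ then have total weight exactly $p_{ab}$.

Call this network $G_0$, and let $n_0$ be its number of nodes. A walk in $G_0$ consists of complete transitions, preceded and followed by at most two more edges. The total weight $\Theta_0$ of its walks is therefore at most $T$ times a polynomial in $n_0$. In particular, $\alpha$ is admissible.

\emph{Leaves.} Let $N_3=\lceil\max\{5Q^2\Theta_0,kT\}/\eps\rceil$. Attach $N_3$ new in-leaves to every copy of a state of stage one, and $N_3$ new out-leaves to every copy of the exit. The resulting network $G$ has polynomial size and the same spectral radius as $G_0$.

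Call a walk \emph{full} if it goes from an in-leaf to an out-leaf. The full walks have total weight $Z=\alpha^2N_3^2N_2|\Omega|$. After division by $Z$, their weights give the law of the chain, with uniform choices of leaves, copies and midpoints. All other walks together weigh at most $5N_3\Theta_0\le\eps Z$. Hence $Z\le\Theta\le(1+\eps)Z$, and $k\le n_0\le\eps Z$.

In case (Y), exactly $|\Omega|$ gates are blocked. Remove the $k$ corresponding gate edges, or one endpoint of each. The loss is at least $(1-\eps)Z\ge(1-2\eps)\Theta$.

In case (N), let $\cS$ be any set of at most $k$ nodes or edges. For each gate, let $f$ be the fraction of its copies whose gate edge, or an endpoint of it, lies in $\cS$. This is a blocking of cost at most one. Any other single node or edge is visited by a random full walk with probability at most
\[
\max\{T/N_2,\ T/Q^2,\ 1/N_3\}\le\eps/k .
\]
Consequently
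\[
\Lambda(\cS)\le(\stp(f)+\eps)Z+\eps Z\le(1-1/e+3\eps)\Theta .
\]

Rescaling $\eps$ proves the first assertion. The loss of a given set can be computed in polynomial time, and the two objectives in \eqref{eq:conv} differ by at most $k\le\eps\Theta$. The statements on approximation follow.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:LT}]
In the network $G$ above, start at a uniform in-leaf and repeatedly move to a uniform out-neighbour. This Markov chain has the law of a random full walk. In case (Y), some $k$ nodes are hit with probability at least $1-\eps$. In case (N), any $k$ nodes are hit with probability at most $1-1/e+2\eps$. This proves (i).

For (ii), use the reverse of $G$, so that each node is influenced equally by its out-neighbours in $G$. By the live-edge description in \cite{KKT}, the probability that a node becomes active equals the probability that the random walk in $G$ from that node reaches a seed before it repeats a node.

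The number of visits made by the gate chain has second moment at most $2T^2$, and each visit selects one of at least $N_1$ copies. The walk from an in-leaf therefore repeats a node with probability at most $2T^2/N_1\le\eps$. Out-leaves are active only if they are seeds. So the nodes other than the in-leaves contribute at most $n_0+k\le\eps N_3$ to the influence. The influence of a seed set, divided by the number of in-leaves, is thus within $2\eps$ of its hitting probability in (i).
\end{proof}

\section{Removing nodes from an undirected network}\label{sec:undirected}
From now on $A=A^T$ and $1\le k\le n$. The matrices $B=I-\alpha A$ and $K=B^{-1}$ are positive definite.

\subsection{A relaxation by first-passage walks}
Given $\cN\subset V$ and $w\in\cN$, let $q_w$ be the total weight of the walks that end at $w$ and have no earlier node in $\cN$. These are the $(\cN\setminus\{w\})$-avoiding first-passage walks of \cite{ABF}. Put $q_w=0$ for $w\notin\cN$.

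\begin{lemma}\label{lem:fpw}
We have $\mathbf0\le\qvec\le\xvec$ and $\Lambda(\cN)=\xvec^T\qvec=\qvec^TK\qvec$.
\end{lemma}
\begin{proof}
Splitting each lost walk at its first visit to $\cN$ gives $\Lambda(\cN)=\xvec^T\qvec$. By symmetry, the walks ending at $w$ have total weight $x_w$, so $q_w\le x_w$. For $w\in\cN$, splitting these walks in the same way gives $(K\qvec)_w=x_w$. Since $\qvec$ vanishes outside $\cN$, we get $\qvec^TK\qvec=\qvec^T\xvec$.
\end{proof}

Consider the following semidefinite program in $\zvec,\pvec\in\mathbb R^n$ and a symmetric matrix $Y$:
\begin{equation}\label{eq:sdp}
\begin{aligned}
\text{maximize}\quad&2\xvec^T\pvec-\tr(KY)\\
\text{subject to}\quad&Y\succeq\pvec\pvec^T,\quad Y_{ij}\ge0,\quad Y_{ii}\le x_i^2,\quad p_i^2\le z_iY_{ii},\\
&\mathbf0\le\zvec\le\bone,\quad\bone^T\zvec\le k .
\end{aligned}
\end{equation}
Its optimum is at least $\Lambda^*$. Indeed, by Lemma~\ref{lem:fpw} we may take for $\zvec$ the indicator of an optimal set, with $\pvec=\qvec$ and $Y=\qvec\qvec^T$.

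\subsection{Partial removal}
For $\mu\in[0,\infty]^n$, multiply the weight of a walk by $1/(1+\mu_i)$ at each visit to node $i$. Let $(K_\mu)_{ij}$ be the resulting total weight of the walks from $i$ to $j$. The matrix $K_\mu$ is nonnegative, continuous in $\mu$ and entrywise nonincreasing in $\mu$. On the nodes with $\mu_i<\infty$, it is the inverse of the corresponding principal submatrix of $B+\operatorname{diag}(\mu)$. Its other entries are zero. Define
\[
\Lambda(\mu)=\bone^T(K-K_\mu)\bone,\qquad \zeta_i(\mu)=1-(BK_\mu)_{ii},\qquad s(\mu)=\sum_i\zeta_i(\mu).
\]
Then $\zeta_i=\mu_i(K_\mu)_{ii}$ if $\mu_i<\infty$, and $\zeta_i=1$ otherwise. If $\mu$ is infinite on $\cN$ and zero elsewhere, then $\Lambda(\mu)=\Lambda(\cN)$ and $s(\mu)=|\cN|$.

\begin{lemma}\label{lem:match}
Given rational $\zvec\in(0,1]^n$ and $\eps\in(0,1)$, one can find $\mu\in(0,\infty)^n$ with $(1-\eps)z_i\le\zeta_i(\mu)\le z_i$ for all $i$, in time polynomial in the input length and $1/\eps$.
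\end{lemma}
\begin{proof}
Start from $\mu_i=z_i/K_{ii}$, so that $\zeta_i\le z_i$. While some $i$ has $\zeta_i<(1-\eps)z_i$, divide $\mu_i$ by $1-\eps$. No entry of $K_\mu$ increases, so all the upper bounds are preserved. Since $\zeta_i\ge\mu_i/(1+\mu_i)$, a coordinate is increased only while $\mu_i<1/\eps$. Coordinate $i$ is therefore changed at most $1+\eps^{-1}\log(K_{ii}/(\eps z_i))$ times.
\end{proof}

\begin{proposition}\label{prop:gap}
Let $(\zvec,\pvec,Y)$ be feasible for \eqref{eq:sdp} with $\zvec>\mathbf0$, and let $\mu$ be as in Lemma~\ref{lem:match}. Then $s(\mu)\le k$ and
\[
\Lambda(\mu)\ge\tfrac34(1-\eps)\bigl(2\xvec^T\pvec-\tr(KY)\bigr).
\]
\end{proposition}
\begin{proof}
The bound on $s(\mu)$ is immediate. Let $D=\operatorname{diag}(\mu)$. The matrix $K-K_\mu$ is positive semidefinite, and $K_\mu$ is entrywise nonnegative. The constraints on $Y$ thus give
\begin{align*}
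\tr(KY)&\ge\pvec^T(K-K_\mu)\pvec+\sum_i(K_\mu)_{ii}\,p_i^2/z_i\\
&\ge(1-\eps)\,\pvec^T(K-K_\mu+D^{-1})\pvec .
\end{align*}
Apply the inequality $t/(1+t)\le(1+t)/4$ to the eigenvalues of $D^{1/2}KD^{1/2}$. It shows that $K_\mu\preceq\frac14(K+D^{-1})$. With $c=\frac34(1-\eps)$, we conclude that
\[
2\xvec^T\pvec-\tr(KY)\le2\xvec^T\pvec-c\,\pvec^T(K+D^{-1})\pvec\le c^{-1}\xvec^T(K+D^{-1})^{-1}\xvec .
\]
By the Woodbury identity, $K(K+D^{-1})^{-1}K=K-K_\mu$. The right-hand side therefore equals $\Lambda(\mu)/c$.
\end{proof}

\subsection{Rounding without loss}
\begin{proposition}\label{prop:round}
Given a rational $\mu\in(0,\infty)^n$ with $s(\mu)\le k$, one can find in polynomial time a set $\cN$ with $|\cN|\le k$ and $\Lambda(\cN)\ge\Lambda(\mu)$.
\end{proposition}
\begin{proof}
Call a coordinate \emph{fractional} if it lies in $(0,\infty)$. Suppose that $\mu_i$ and $\mu_j$ are fractional, and fix all the other coordinates. Put $\yvec=K_\mu\bone\ge\mathbf0$ and $H=K_\mu BK_\mu\succeq0$. From $\partial_iK_\mu=-K_\mu\evec_i\evec_i^TK_\mu$ we obtain
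\begin{align*}
\partial_i\Lambda&=y_i^2,&\partial_i\partial_j\Lambda&=-2(K_\mu)_{ij}\,y_iy_j,\\
\partial_is&=H_{ii}>0,&\partial_i\partial_js&=-2(K_\mu)_{ij}\,H_{ij}.
\end{align*}
The level set $\{s=s_0\}$ through the current point is therefore a decreasing arc in the square $[0,\infty]^2$, with both ends on the boundary. We claim that $\Lambda$ attains its maximum over this arc at an end.

Suppose that the maximum $\Lambda_0$ is attained at an interior point $(a,b)$. At that point there is a multiplier $\tau\ge0$ with $y_i^2=\tau H_{ii}$ and $y_j^2=\tau H_{jj}$. Since $H\succeq0$, we have $\tau H_{ij}\le y_iy_j$, and hence
\[
\partial_i\partial_j(\Lambda-\tau s)=-2(K_\mu)_{ij}(y_iy_j-\tau H_{ij})\le0 .
\]
Let $\Delta>0$ be the determinant of the principal submatrix of $B+\operatorname{diag}(\mu)$ on the finite coordinates. By Cramer's rule, the function
\[
\Delta\cdot\bigl(\Lambda-\Lambda_0-\tau(s-s_0)\bigr)
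\]
is affine in each of $\mu_i$ and $\mu_j$. It vanishes at $(a,b)$ together with its gradient. So it equals $c(\mu_i-a)(\mu_j-b)$, and $c\le0$ by the sign of the mixed derivative. On the arc we have $s=s_0$ and $(\mu_i-a)(\mu_j-b)\le0$, whence $\Lambda\ge\Lambda_0$. Thus $\Lambda$ is constant on the arc, and the claim follows.

The ends can be found by solving one linear equation on each side of the square. Moving to the better end preserves $s$, does not decrease $\Lambda$, and leaves fewer fractional coordinates. If one of the two coordinates stays fractional, we use it again in the next step. Then at most one fractional coordinate ever differs from its input value. That coordinate is determined from the input data by the equation $s=s_0$, so the numbers keep polynomial length.

After fewer than $n$ steps, at most one fractional coordinate $i$ remains. Let $\cN_0$ be the set of infinite coordinates. If there is no such $i$, return $\cN_0$. Otherwise $|\cN_0|+\zeta_i\le k$ with $\zeta_i>0$, so $|\cN_0|\le k-1$. Return $\cN_0\cup\{i\}$, whose loss is at least $\Lambda(\mu)$ by monotonicity.
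\end{proof}

\subsection{The algorithm and its cost}
Algorithm~\ref{alg:main} combines these steps. It tries every choice of a first node in order to absorb the numerical error. We write $G-w$ for the network with node $w$ deleted.

\begin{algorithm}[ht]
\caption{\bf Choosing $k$ nodes in an undirected network}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE undirected network $G$, parameter $\alpha$, budget $2\le k\le n$.
\ENSURE set of at most $k$ nodes.
\STATE $\eps=1/(6k)$;
\FOR{$w\in V$}
\STATE for $G-w$ and budget $k-1$, find a strictly feasible point of \eqref{eq:sdp} within $\eps$ of the optimum;
\STATE compute $\mu$ by Lemma~\ref{lem:match};
\STATE round $\mu$ to a set $\cN_w$ by Proposition~\ref{prop:round};
\ENDFOR
\STATE return the set $\cN_w\cup\{w\}$ of largest loss.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:undirected}]
For $k=1$, try every node. Let $k\ge2$. The feasible set of \eqref{eq:sdp} is convex and bounded. It contains a ball of inverse polynomial radius around the point $\zvec=\frac k{2n}\bone$, $\pvec=\mathbf0$, $Y=\frac14(I+\bone\bone^T)$. The ellipsoid method \cite{GLS} therefore performs line 3 in polynomial time. Lines 4 and 5 are polynomial by Lemma~\ref{lem:match} and Proposition~\ref{prop:round}.

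A nonempty set of nodes has loss at least one, so the additive error in line 3 costs a factor of at most $1-\eps$. By Propositions~\ref{prop:gap} and~\ref{prop:round}, the loss of $\cN_w$ in $G-w$ is at least
\[
\tfrac34(1-\eps)^2\ \ge\ c:=\tfrac34-\tfrac1{4k}
\]
times the optimum for $G-w$ with budget $k-1$.

Every walk lost to an optimal set visits one of its nodes. Hence some node $w$ of that set has $\Lambda(\{w\})\ge\Lambda^*/k$. Its remaining nodes have loss $\Lambda^*-\Lambda(\{w\})$ in $G-w$. For this $w$,
\[
\Lambda(\cN_w\cup\{w\})\ge\Lambda(\{w\})+c\bigl(\Lambda^*-\Lambda(\{w\})\bigr)
\ge\Bigl(c+\frac1{4k}\Bigr)\Lambda^*=\frac34\Lambda^* .\qedhere
\]
\end{proof}

\section{Conclusions and future work}
Under the Unique Games Conjecture, the greedy ratio $1-1/e$ is the best possible in polynomial time for maximizing the loss of walks in a directed network, unless $\mathrm P=\mathrm{NP}$. The same holds for a single Markovian evader and for the linear threshold model. In an undirected network, the first-passage walks of a set express its loss as a positive definite quadratic form, and this leads to the ratio $3/4$ for the key group problem.

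Several questions remain. We do not know whether the directed lower bound holds without the conjecture, on acyclic networks, or with $\alpha\rho(A)$ fixed. For undirected networks, we do not know whether $3/4$ is optimal, or whether it extends to edge removal and to the loss without walks of length zero. We have not tested Algorithm~\ref{alg:main} numerically, and a version that avoids semidefinite programming would be needed for large networks.

\end{document}
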